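\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\un}{\mathrm{unadj}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\srt}{\mathrm{sort}}
\newcommand{\one}{\mathbf{1}}

\title{Bias attenuation by a mismeasured confounder without a dependence condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confounders are often recorded with error, and adjusting for the recorded version can increase bias. Zhang and Lee (2024) showed that this does not happen if the confounder acts monotonically on treatment and outcome, the error is nondifferential, and the confounder is regression dependent on its proxy. We remove the third condition and weaken the second by sorting the propensity scores and the outcome regressions separately before combining them. The sorted effect equals the usual adjusted effect under the conditions of Zhang and Lee. For every nondifferential proxy, and for every differential one that is no more predictive than the confounder, it lies between the unadjusted and true effects and is at least as accurate as the adjusted effect. Under our assumptions it is the sharp bound on the true effect for every observed distribution. We also find the largest fraction of bias that can be removed when the confounder is released under local differential privacy, and we extend attenuation to linear functionals with a monotone Riesz representer.
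\end{abstract}

\section{Introduction}

An observational study seldom records its confounders exactly. The usual response is to adjust for whatever was recorded, in the expectation that the result will fall between the unadjusted effect and the true one \citep{Greenland1980}. This property, known as bias attenuation, has been studied for binary confounders \citep{Ogburn2012,Pena2020}, for other discrete confounders \citep{Ogburn2013,Pena2021}, and for dichotomized confounders \citep{Gabriel2022}. The closest work to ours is \citet{Zhang2024}. Their Theorem 1 gives attenuation for a confounder of arbitrary support when its effects are monotone, the error is nondifferential, and the confounder is regression dependent on the proxy, both overall and within treatment arms. The last condition covers binning and log-concave additive noise. It can fail for other additive noise, and it does not apply to an unordered proxy. Without it, adjustment can multiply the bias by an arbitrarily large factor (Example~\ref{ex:additive}).

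In this paper we show that the dependence condition can be dropped if the proxy is used slightly differently. In each arm, the adjusted mean is an average of outcome regressions weighted by inverse propensity scores. We pair the two by rank rather than by subject. Under the conditions of \citet{Zhang2024} the two pairings agree, so our Theorem~\ref{thm:main} contains their theorem. In general, given the direction of confounding, the sorted effect attenuates bias for a proxy of any kind, is never worse than the adjusted effect, and tolerates some differential error. Theorem~\ref{thm:sharp} shows that it cannot be improved under our assumptions. The direction can be learned from the data whenever the proxy is stochastically increasing in the confounder. We also obtain three new results for the usual adjusted effect: attenuation under a class of differential errors (Proposition~\ref{prop:diff}), a sharp lower bound on its remaining bias under local privacy (Theorem~\ref{thm:privacy}), and attenuation for general linear functionals (Theorem~\ref{thm:riesz}). The first and third address the two questions with which \citet{Zhang2024} close.

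Our main tools are classical facts about rearrangements and the convex order \citep{Hardy1934,Cambanis1976,Shaked2007}. They have other uses in causal inference. \citet{Athey2006} identify effects by matching quantiles under a monotone latent variable model, and \citet{Fan2014} use rearrangement to bound inverse probability weighted means when outcomes and covariates come from separate samples. In the latter problem the joint law is unobserved. Here it is observed, and we gain by replacing it. Proxies can also identify causal effects exactly under rank or completeness conditions, given a second proxy or a known error mechanism \citep{Kuroki2014,Miao2018}. We assume none of these.

\section{Background and Notation}

Let $A$ be a binary treatment, $Y$ an outcome with integrable potential outcomes $Y(0),Y(1)$, and $U$ a real unmeasured confounder. We observe $(C,A,Y)$, where the proxy $C$ takes values in any standard Borel space. Write $p_a=P(A=a)$, and let $P_a$, $E_a$ and $\cov_a$ refer to the law given $A=a$. The latent and observed propensity scores and outcome regressions are
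\begin{align*}
\pi(u)&=P(A=1\mid U=u), & m_a(u)&=E(Y\mid A=a,U=u),\\
e(c)&=P(A=1\mid C=c), & b_a(c)&=E(Y\mid A=a,C=c).
\end{align*}
The true, unadjusted and adjusted means are
\[
\mu_a=E\{Y(a)\},\qquad \mu_a^{\un}=E_a(Y),\qquad \mu_a^{\adj}=E\{b_a(C)\}.
\]
Fix non-decreasing functions $g$ and $h$, and put $\tau=h\{g(\mu_1)-g(\mu_0)\}$. A superscript on $\tau$ indicates that the means carrying that superscript are used. This covers the difference, ratio and odds ratio scales. Measured covariates are suppressed until Section~\ref{sec:riesz}. We write $F_V^{-1}$ for the quantile function of a random variable $V$.

\section{Predictive strength of the mismeasured and unmeasured confounder}\label{sec:assume}

\subsection{Assumptions}

The first two assumptions are those of \citet{Zhang2024}.

\begin{assumption}[Causal assumptions]\label{a:causal}
$Y=Y(A)$, $\{Y(0),Y(1)\}\indep A\mid U$, and $\eta\le\pi\le1-\eta$ for some $\eta>0$.
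\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mono}
The functions $\pi$, $m_0$ and $m_1$ are non-decreasing.
\end{assumption}

Their theorem also requires nondifferential error and regression dependence:
\begin{itemize}
\item[(ND)] $C\indep(A,Y)\mid U$.
\item[(RD)] $C$ is real, and $P(U\ge u\mid C=c)$ and $P(U\ge u\mid A=a,C=c)$ are non-decreasing in $c$ for all $u$ and $a$.
\end{itemize}
Their alternative to (RD), a monotone likelihood ratio, implies (RD) under (ND). We replace both (ND) and (RD) by one assumption that is weaker than (ND) alone.

\begin{defn}
For integrable $V'$ and $V$, write $V'\cx V$ if $E\phi(V')\le E\phi(V)$ for all convex $\phi$. Equivalently, $EV'=EV$ and $E(V'-k)_+\le E(V-k)_+$ for all real $k$ \citep[Section 3.A]{Shaked2007}.
\end{defn}

\begin{assumption}[The proxy is no more predictive than the confounder]\label{a:cx}
(i) $e(C)\cx\pi(U)$ under $P$. (ii) $b_a(C)\cx m_a(U)$ under $P_a$, for $a=0,1$.
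\end{assumption}

Thus predictions of treatment and outcome made from $C$ are no more spread out than those made from $U$.

\begin{lemma}\label{lem:nd}
Condition (ND) implies Assumption~\ref{a:cx}.
\end{lemma}

\subsection{From propensity scores to weights}

Define the signed inverse probability weights
\[
\psi_1(x)=-\frac{p_1}{x},\qquad \psi_0(x)=\frac{p_0}{1-x}\qquad(0<x<1).
\]
The signs make both functions strictly increasing. Call a random variable $V$ a \emph{propensity score} if $P(A=1\mid V)=V$. Both $\pi(U)$ and $e(C)$ qualify. Although $\psi_a$ is nonlinear, it preserves the convex order of propensity scores once we pass to arm $a$.

\begin{lemma}\label{lem:weights}
Let $V'$ and $V$ be propensity scores with $V'\cx V$ under $P$ and $\eta\le V\le1-\eta$. Then $\eta\le V'\le1-\eta$ almost surely, and $\psi_a(V')\cx\psi_a(V)$ under $P_a$ for $a=0,1$.
\end{lemma}

\section{Main Result}\label{sec:main}

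The adjusted means can be written within arms as
\[
\mu_1^{\adj}=E_1\left\{\frac{p_1b_1(C)}{e(C)}\right\},\qquad
\mu_0^{\adj}=E_0\left\{\frac{p_0b_0(C)}{1-e(C)}\right\}.
\]
We keep the values of $e(C)$ and $b_a(C)$ in each arm and put both lists in increasing order.

\begin{defn}[Sorted adjustment]
Let $Q_a$ and $B_a$ be the quantile functions of $e(C)$ and $b_a(C)$ under $P_a$. The sorted means are
\begin{equation}\label{eq:sort}
\mu_1^{\srt}=\int_0^1\frac{p_1B_1(t)}{Q_1(t)}\,dt,\qquad
\mu_0^{\srt}=\int_0^1\frac{p_0B_0(t)}{1-Q_0(t)}\,dt.
\end{equation}
\end{defn}

These depend only on the law of $(C,A,Y)$. The weights are positive and integrate to one, so the sorted means are probabilities when $Y$ is binary.

A pair $(V,Z)$ is \emph{comonotone} if it has the law of $(F_V^{-1}(T),F_Z^{-1}(T))$ with $T$ uniform on $(0,1)$. Equivalently, $P(V>v,Z>z)=\min\{P(V>v),P(Z>z)\}$ for all $v,z$. In particular, two non-decreasing functions of one real variable are comonotone. Let
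\[
M(V,Z)=\cov\{F_V^{-1}(T),F_Z^{-1}(T)\},\qquad G(V)=\tfrac12E|V-\tilde V|,
\]
where $\tilde V$ is an independent copy of $V$. Write $M_a$ and $G_a$ when the laws are taken under $P_a$. The next lemma collects the classical facts we need, and the one after it connects them to bias.

\begin{lemma}\label{lem:M}
Suppose $V$ is bounded and $Z$ is integrable, or both are square integrable.
\begin{itemize}
\item[(i)] $\cov(V,Z)\le M(V,Z)$, with equality if and only if $(V,Z)$ is comonotone.
\item[(ii)] $M(V,Z)\ge G(V)G(Z)\ge0$.
\item[(iii)] If $V'\cx V$ and $Z'\cx Z$, then $M(V',Z')\le M(V,Z)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:rep}
Let $s_1=1$ and $s_0=-1$. Under Assumptions~\ref{a:causal} and \ref{a:cx},
\begin{align*}
s_a(\mu_a^{\un}-\mu_a)&=\cov_a[\psi_a\{\pi(U)\},m_a(U)],\\
s_a(\mu_a^{\un}-\mu_a^{\adj})&=\cov_a[\psi_a\{e(C)\},b_a(C)],\\
s_a(\mu_a^{\un}-\mu_a^{\srt})&=M_a[\psi_a\{e(C)\},b_a(C)].
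\end{align*}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $d_a=G\{e(C)\}\,G_a\{b_a(C)\}/p_a\ge0$. Under Assumptions~\ref{a:causal}--\ref{a:cx},
\begin{equation}\label{eq:arms}
\mu_1\le\mu_1^{\srt}\le\min(\mu_1^{\adj},\,\mu_1^{\un}-d_1),\qquad
\mu_0\ge\mu_0^{\srt}\ge\max(\mu_0^{\adj},\,\mu_0^{\un}+d_0).
\end{equation}
Consequently, for all non-decreasing $g$ and $h$,
\begin{equation}\label{eq:main}
\min(\tau^{\un},\tau^{\adj})\ \ge\ \tau^{\srt}\ \ge\ \tau .
\end{equation}
Moreover, $\mu_a^{\srt}=\mu_a^{\adj}$ if and only if $e(C)$ and $b_a(C)$ are comonotone under $P_a$, and $\mu_a^{\srt}=\mu_a^{\un}$ if and only if one of them is almost surely constant.
\end{theorem}

\begin{proof}
Work under $P_a$. Put $V=\psi_a\{\pi(U)\}$, $Z=m_a(U)$, $V'=\psi_a\{e(C)\}$ and $Z'=b_a(C)$. The pair $(V,Z)$ is comonotone by Assumption~\ref{a:mono}. Assumption~\ref{a:cx} and Lemma~\ref{lem:weights} give $V'\cx V$ and $Z'\cx Z$. By Lemma~\ref{lem:M},
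\[
\cov_a(V,Z)=M_a(V,Z)\ge M_a(V',Z')\ge\max\{\cov_a(V',Z'),\,G_a(V')G_a(Z')\}.
\]
The law of $C$ under $P_1$ has density $e/p_1$ with respect to its law under $P$. Hence, with $e$ and $\tilde e$ denoting independent copies of $e(C)$ under $P$,
\[
G_1[\psi_1\{e(C)\}]=\frac12E\left(\frac{e\tilde e}{p_1^2}\left|\frac{p_1}{e}-\frac{p_1}{\tilde e}\right|\right)=\frac{G\{e(C)\}}{p_1}.
\]
The same calculation with $1-e$ applies in arm $0$. So $G_a(V')G_a(Z')=d_a$, and Lemma~\ref{lem:rep} gives \eqref{eq:arms}. Monotonicity of $g$ and $h$ gives \eqref{eq:main}.

The first equality statement is Lemma~\ref{lem:M}(i), since $\psi_a$ is strictly increasing. For the second, $d_a>0$ unless one of the two variables is constant, and in that case $M_a(V',Z')=0$.
\end{proof}

\begin{remark}
Under (ND), $e(c)=E\{\pi(U)\mid C=c\}$ and $b_a(c)=E_a\{m_a(U)\mid C=c\}$. If (RD) also holds, these functions are non-decreasing \citep[Lemma 2]{Zhang2024}. Then $\tau^{\srt}=\tau^{\adj}$, and \eqref{eq:main} becomes $\tau^{\un}\ge\tau^{\adj}\ge\tau$, which is their Theorem 1. Under (ND) without (RD), it was already known that $\mu_1^{\un}$ and $\mu_1^{\adj}$ are both upper bounds for $\mu_1$ (\citealp{VanderWeele2008}; \citealp[Lemma 4]{Zhang2024}). Theorem~\ref{thm:main} strictly improves on both whenever $e(C)$ and $b_1(C)$ are not comonotone, and likewise in arm $0$.
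\end{remark}

No further bias can safely be removed, whatever the observed law.

\begin{theorem}\label{thm:sharp}
Take any law of $(C,A,Y)$ with $Y$ integrable and $\eta\le e(C)\le1-\eta$ for some $\eta>0$. It extends to a law of $(U,C,A,Y(0),Y(1))$ that satisfies Assumptions~\ref{a:causal}--\ref{a:cx} and has $\mu_0=\mu_0^{\srt}$ and $\mu_1=\mu_1^{\srt}$. Hence every function of the observed law that is an upper bound for $\tau$ under these assumptions is at least $\tau^{\srt}$.
\end{theorem}

The extension may have differential error. However, replacing its proxy by $U$ itself gives a model that satisfies (ND) and has the same $p_a$, $Q_a$ and $B_a$. So even under (ND), no bound computed from these quantities improves on $\tau^{\srt}$.

The two lists in \eqref{eq:sort} need not come from the same summary of the proxy.

\begin{proposition}\label{prop:summary}
Let $S$ and $R$ be functions of $C$ and, possibly, of independent noise. Define $\tau^{\srt}(S,R)$ by using $P(A=1\mid S)$ and $E_a(Y\mid R)$ in place of $e(C)$ and $b_a(C)$. Under Assumptions~\ref{a:causal}--\ref{a:cx},
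\[
\tau^{\un}\ge\tau^{\srt}(S,R)\ge\tau^{\srt}\ge\tau .
\]
Also, the effect adjusted for $S$ in the usual way is at least $\tau^{\srt}(S,S)$.
\end{proposition}

In particular, $\tau^{\srt}$ is at least as accurate as the usual adjustment for any function of $C$. Adding further proxies cannot hurt it, provided Assumption~\ref{a:cx} holds for the enlarged proxy. If $C$ is high dimensional, $S$ and $R$ may be strata formed from working models for treatment and outcome, and attenuation holds however poor those models are.

\section{Examining Assumptions \ref{a:mono} and \ref{a:cx}}\label{sec:examine}

We first show that Assumption~\ref{a:cx} admits a natural kind of differential error.

\begin{proposition}[Differential error]\label{prop:diff}
Suppose $C$ is real, $e$, $b_0$ and $b_1$ are non-decreasing, and for every $c$,
\begin{equation}\label{eq:mask}
\cov(A,\one\{C>c\}\mid U)\le0,\qquad \cov(Y,\one\{C>c\}\mid A,U)\le0
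\end{equation}
almost surely. Then Assumption~\ref{a:cx} holds. Under Assumptions~\ref{a:causal} and \ref{a:mono}, the usual adjusted effect therefore satisfies $\tau^{\un}\ge\tau^{\adj}\ge\tau$.
\end{proposition}

Condition \eqref{eq:mask} holds with equality under (ND). It also allows treated subjects, or subjects with larger outcomes, to report lower values than others with the same $U$. The remaining hypotheses concern the observed law. Condition \eqref{eq:mask} passes to non-decreasing functions of $C$, so adjacent levels of $C$ may first be merged to make $e$, $b_0$ and $b_1$ non-decreasing.

We next consider the direction of monotonicity. If $\pi$, $m_0$ and $m_1$ are all non-increasing, Theorem~\ref{thm:main} is unchanged, as is seen by replacing $U$ with $-U$. If $m_0$ and $m_1$ run in the direction opposite to $\pi$, we apply the theorem to $-Y$. This replaces $Q_a(t)$ by $Q_a(1-t)$ in \eqref{eq:sort}, and \eqref{eq:main} becomes $\max(\tau^{\un},\tau^{\adj})\le\tau^{\srt}\le\tau$. Unlike the usual adjustment, then, sorting needs to know which case holds. Under a mild condition the data supply this information.

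\begin{proposition}[Unknown direction]\label{prop:direction}
Suppose Assumption~\ref{a:causal} and (ND) hold, $\pi$ is monotone, and $m_0$ and $m_1$ are monotone in a common direction. Suppose $C$ is real and
\begin{equation}\label{eq:pqd}
\cov(\one\{U>u\},\one\{C>c\})\ge0\quad\text{for all $u,c$, under each of $P$, $P_0$, $P_1$}.
\end{equation}
This holds under (RD), and also whenever $P(C>c\mid U=u)$ is non-decreasing in $u$ for all $c$. Let
\[
\sigma_A=\cov(A,\arctan C),\qquad \sigma_Y=\cov_0(Y,\arctan C)+\cov_1(Y,\arctan C).
\]
Use \eqref{eq:sort} if $\sigma_A\sigma_Y\ge0$, and replace $Q_a(t)$ by $Q_a(1-t)$ otherwise. The resulting effect lies between $\tau^{\un}$ and $\tau$, and between $\tau^{\adj}$ and $\tau$.
\end{proposition}

\begin{example}[Additive noise]\label{ex:additive}
Proposition~\ref{prop:direction} covers $C=U+\xi$ for independent noise $\xi$ with any distribution. The gain over the usual adjustment can be large. Let $U$ equal $-1,0,1$ with probabilities $\delta,1-2\delta,\delta$, where $0<\delta\le1/4$. Let $\pi(-1)=1/4$, $\pi(0)=\pi(1)=1/2$ and $Y(0)=Y(1)=\one\{U=1\}$, and let $\xi=\pm1$ with equal probability. On the difference scale,
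\[
\tau=0,\qquad \tau^{\un}=\frac{4\delta^2}{4-\delta^2},\qquad \tau^{\adj}=\frac{4\delta}{15},\qquad \tau^{\srt}=0 .
\]
The usual adjustment multiplies the bias by $(4-\delta^2)/(15\delta)$, which is unbounded as $\delta\to0$. Sorting removes all of it.
\end{example}

\begin{example}[Some information on direction is needed]\label{ex:direction}
In the same model take $C=|U|$, which violates \eqref{eq:pqd}. Now $\tau<\tau^{\un}<\tau^{\adj}=8\delta/15$. The same observed law arises if the binary variable $C$ is itself the confounder. Its effects on treatment and outcome are then monotone in opposite directions, and the true effect is $8\delta/15$. If the direction is unknown, the only value sure to lie between $\tau^{\un}$ and the truth is therefore $\tau^{\un}$ itself.
\end{example}

\begin{example}[Unordered or multiple proxies]
Suppose $C$ is a diagnostic code, a text, or a vector of measurements whose errors are correlated with each other. If (ND) holds, Theorem~\ref{thm:main} applies by Lemma~\ref{lem:nd}. No ordering of the values of $C$ is needed.
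\end{example}

\section{Two extensions}\label{sec:ext}

\subsection{Locally private confounders}

The inequality $\tau^{\adj}\ge\tau$ allows for the possibility that $C=U$. It can be strengthened when the proxy is known to be noisy. The proxy is \emph{$\epsilon$-locally private} if $P(C\in D\mid U=u)\le\exp(\epsilon)P(C\in D\mid U=u')$ for all $u,u'$ and all measurable $D$.

\begin{theorem}\label{thm:privacy}
Suppose Assumptions~\ref{a:causal} and \ref{a:mono} and (ND) hold, and $C$ is $\epsilon$-locally private for some $\epsilon>0$. On the difference scale,
\begin{align}
\tau^{\un}-\tau^{\adj}&\le\tanh^2(\epsilon/2)\,(\tau^{\un}-\tau),\label{eq:priv1}\\
\tau^{\un}-\tau^{\srt}&\le\{1-\exp(-\epsilon)\}^2\,(\tau^{\un}-\tau).\label{eq:priv2}
\end{align}
Neither constant can be decreased, and the first is attained in a model satisfying (RD).
\end{theorem}

Each inequality gives an observable upper bound for $\tau$. For instance, let $U\in[0,1]$ and add Laplace noise of scale $1$, so that $\epsilon=1$. \citet{Zhang2024} show that $\tau\le\tau^{\adj}\le\tau^{\un}$. Theorem~\ref{thm:privacy} shows that adjustment removes at most $21.4\%$ of the bias, and that $\tau\le\tau^{\un}-4.68(\tau^{\un}-\tau^{\adj})$.

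\subsection{Linear functionals}\label{sec:riesz}

Now allow a general treatment $A$ and measured covariates $X$, with $W=(A,X)$ in a standard Borel space. Assume $EY^2<\infty$ and $C\indep(A,Y)\mid X,U$. Consider a continuous linear functional $\Psi(\phi)=E\{\alpha(W,U)\phi(W,U,C)\}$ with square integrable Riesz representer $\alpha$. Put $m=E(Y\mid W,U)$ and $b=E(Y\mid W,C)$. Let $\bar\alpha=E(\alpha\mid W,C)$, which represents $\Psi$ on functions of the observed variables \citep{Chernozhukov2021}. Define
\[
\theta=\Psi(m),\quad \theta^{\adj}=\Psi(b),\quad \theta^{\un}=\Psi\{E(Y\mid W)\},\quad
\theta^{\srt}=\theta^{\un}-E\{M_W(-\bar\alpha,b)\},
\]
where $M_W$ is computed under the law given $W$. Below, monotonicity in $u$ means monotonicity, for almost every $w$, on a set of full probability given $W=w$.

\begin{theorem}\label{thm:riesz}
(i) If $m$ is non-decreasing and $\alpha$ is non-increasing in $u$, then
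\[
\min(\theta^{\un},\theta^{\adj})\ge\theta^{\srt}\ge\theta .
\]
If also $C$ is real and $P(U\ge u\mid W=w,C=c)$ is non-decreasing in $c$ for all $u,w$, then $\theta^{\srt}=\theta^{\adj}$, so $\theta^{\un}\ge\theta^{\adj}\ge\theta$.

(ii) Conversely, fix $\alpha$ and the law of $(W,U)$. Suppose $\theta^{\adj}\ge\theta$ whenever $Y$ is a bounded function of $(W,U)$ that is non-decreasing in $U$, and $C$ is a binning of $U$ into three intervals. Then $\alpha$ is non-increasing in $u$.
\end{theorem}

For binary $A$ and $\pi=P(A=1\mid X,U)$, the average treatment effect has $\alpha=A/\pi-(1-A)/(1-\pi)$, and the effect on the treated has $\alpha=\{A-(1-A)\pi/(1-\pi)\}/p_1$. Both are non-increasing in $u$ when $\pi$ is non-decreasing. Under overlap, the effect of raising a continuous treatment by $\delta>0$ has $\alpha=f(A-\delta\mid X,U)/f(A\mid X,U)-1$, where $f$ is the treatment density. This is non-increasing in $u$ when $f$ has an increasing likelihood ratio in $(a,u)$. In each case $\bar\alpha$ is given by the same formula with $C$ in place of $U$, so $\theta^{\srt}$ is identified.

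\section{Comparison with previous literature}

\subsection{Ordered proxies}

\citet{Zhang2024} point out that stochastic monotonicity of $C$ given $U$ would be a natural assumption but differs from (RD). They also show that it follows from the tapered misclassification of \citet{Ogburn2013}. Example~\ref{ex:additive} shows that stochastic monotonicity is not enough for the usual adjustment. Proposition~\ref{prop:direction} shows that it is enough for sorted adjustment, even with unknown direction. We do not subsume results that dispense with monotone effects of $U$, such as some of those in \citet{Pena2020}.

In a study of Bayesian agents with different priors on a finite state space, \citet{Kartik2021} prove a theorem that can be read as a statement about adjustment. Taking the priors to be the laws of $U$ overall and in one arm, it says that among proxies with monotone likelihood ratios a more informative one leaves less bias. They note that the movement can be in the wrong direction without that property. Proposition~\ref{prop:summary} gives the ordering for all proxies once sorting is used. The proof of Theorem~\ref{thm:riesz}(ii) adapts their device of pooling adjacent states.

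\subsection{Differential error, privacy and linear functionals}

\citet{Hu2026} study linear regression with a binary confounder and a binary proxy. They show that error correlated with treatment can reverse and enlarge the bias, so some restriction on differential error is unavoidable. Assumption~\ref{a:cx} and condition \eqref{eq:mask} are nonparametric restrictions that suffice.

The constant $\tanh^2(\epsilon/2)$ is known as the sharp contraction coefficient of the $\chi^2$ divergence under local privacy \citep{Asoodeh2024}. That result controls variances, and it yields \eqref{eq:priv1} for binary $U$. For general $U$, \eqref{eq:priv1} is a contraction of the covariance between two different monotone functions, which we prove directly.

The expression of omitted variable bias as a covariance between errors in the regression and in the Riesz representer is due to \citet{Chernozhukov2021}. They bound its size from above using sensitivity parameters. Theorem~\ref{thm:riesz} bounds it from below using monotonicity and the proxy.

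\section{Discussion}

For a monotone confounder, attenuation requires no dependence condition on the proxy once weights and regressions are paired by rank. The gap $\tau^{\adj}-\tau^{\srt}$ is observable, and it is a lower bound on the bias that the usual adjustment leaves behind.

The method relies on Assumption~\ref{a:mono}. If $\pi(U)$ and $m_a(U)$ are not comonotone, as may happen with several confounders, then $\mu_a^{\srt}$ overshoots $\mu_a$ even when $C=U$. Two questions remain open. Theorem~\ref{thm:sharp} gives the sharp bound under Assumption~\ref{a:cx}, but under the stronger condition (ND) the full observed law may yield a better one, which we have not determined. Our results also concern population quantities, and efficient inference for \eqref{eq:sort} has yet to be developed.

\appendix

\section{Proofs of results from Section \ref{sec:assume}}

\subsection{Proof of Lemma \ref{lem:nd}}
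\begin{proof}
Under (ND), $e(C)=E\{\pi(U)\mid C\}$ and $b_a(C)=E_a\{m_a(U)\mid C\}$. Apply the conditional Jensen inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:weights}}
\begin{proof}
The distance to $[\eta,1-\eta]$ is a convex function, and it vanishes at $V$. Its mean at $V'$ is therefore zero, which proves the first claim.

Every propensity score $V$ satisfies
\begin{equation}\label{eq:change}
p_1E_1\phi(V)=E\{V\phi(V)\},\qquad p_0E_0\phi(V)=E\{(1-V)\phi(V)\}.
\end{equation}
Hence $E_1(p_1/V)=1$ and $E_1(p_1/V-k)_+=E(1-kV/p_1)_+$, and likewise for $V'$. The map $x\mapsto(1-kx/p_1)_+$ is convex, so $p_1/V'\cx p_1/V$ under $P_1$. A change of sign preserves the convex order, which settles $a=1$. For $a=0$, repeat the argument with $1-V'\cx1-V$.
\end{proof}

\section{Proofs of results from Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:M}}
\begin{proof}
Hoeffding's identity \citep[Lemma 2]{Lehmann1966} states that if $V$, $Z$ and $VZ$ are integrable, then
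\begin{equation}\label{eq:hoeff}
\cov(V,Z)=\iint\cov(\one\{V>v\},\one\{Z>z\})\,dv\,dz .
\end{equation}
Write $x(v)=P(V>v)$ and $y(z)=P(Z>z)$. Applying \eqref{eq:hoeff} to the comonotone pair gives
\begin{equation}\label{eq:M}
M(V,Z)=\iint[\min\{x(v),y(z)\}-x(v)y(z)]\,dv\,dz,
\end{equation}
where the integrand is nonnegative.

(i) We have $P(V>v,Z>z)\le\min\{x(v),y(z)\}$. The integrals \eqref{eq:hoeff} and \eqref{eq:M} agree exactly when this is an equality for almost all $(v,z)$. By right continuity it is then an equality for all $(v,z)$, which is comonotonicity.

(ii) For $x,y\in[0,1]$,
\[
\min(x,y)-xy=\min(x,y)\{1-\max(x,y)\}\ge x(1-x)\,y(1-y).
\]
Integrate, using $\int x(v)\{1-x(v)\}\,dv=G(V)$ and the same formula for $Z$.

(iii) By \eqref{eq:M}, $M(V,Z)=\int\Lambda_Z\{x(v)\}\,dv$, where $\Lambda_Z(s)=\int[\min\{s,y(z)\}-sy(z)]\,dz$. Clearly $\Lambda_Z(0)=\Lambda_Z(1)=0$. For $0<s<1$, apply \eqref{eq:hoeff} to $\one\{T>1-s\}$ and $F_Z^{-1}(T)$ to get
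\[
\Lambda_Z(s)=\int_{1-s}^1F_Z^{-1}(t)\,dt-sEZ=\min_k\{ks+E(Z-k)_+\}-sEZ .
\]
The last step holds because $\int_{1-s}^1(F_Z^{-1}-k)\le\int_0^1(F_Z^{-1}-k)_+$, with equality at $k=F_Z^{-1}(1-s)$. So $Z'\cx Z$ implies $\Lambda_{Z'}\le\Lambda_Z$, and $M(V,Z')\le M(V,Z)$. Exchanging the roles of the two arguments in \eqref{eq:M} gives $M(V',Z')\le M(V,Z')$. All terms are finite, since $V'$ and $Z'$ inherit the integrability conditions through the convex order.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rep}}
\begin{proof}
The weights $\psi_a\{\pi(U)\}$ and $\psi_a\{e(C)\}$ are bounded, by Assumption~\ref{a:causal} and Lemma~\ref{lem:weights}. By \eqref{eq:change} both have mean $-s_a$ under $P_a$. Both $m_a(U)$ and $b_a(C)$ have mean $\mu_a^{\un}$ under $P_a$. Bayes' rule and Assumption~\ref{a:causal} give
\[
E_a[\psi_a\{\pi(U)\}m_a(U)]=-s_aE\{m_a(U)\}=-s_a\mu_a,\qquad
E_a[\psi_a\{e(C)\}b_a(C)]=-s_a\mu_a^{\adj}.
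\]
Since $\psi_a$ is continuous and increasing, $\psi_a\{e(C)\}$ has quantile function $\psi_a\circ Q_a$ under $P_a$. By \eqref{eq:sort}, $\int_0^1\psi_a\{Q_a(t)\}B_a(t)\,dt=-s_a\mu_a^{\srt}$. Subtracting the product of the means from these three quantities gives the three identities.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Let $q:(0,1)\to[\eta,1-\eta]$ be the quantile function of $e(C)$ under $P$, and put
\[
F_1(u)=\frac1{p_1}\int_0^uq(t)\,dt,\qquad F_0(u)=\frac1{p_0}\int_0^u\{1-q(t)\}\,dt .
\]
Both are continuous increasing bijections of $[0,1]$. Let $\xi$ be uniform on $(0,1)$ and independent of $(C,A,Y)$. Let $N_a$ be the distribution function of $b_a(C)$ under $P_a$. On $\{A=a\}$ define the randomized rank
\[
T=(1-\xi)N_a\{b_a(C)-\}+\xi N_a\{b_a(C)\},
\]
where $N_a(x-)$ is the left limit. Under $P_a$, $T$ is uniform and $b_a(C)=B_a(T)$ almost surely \citep{Ruschendorf2009}. Set $U=F_A^{-1}(T)$.

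The density of $U$ is $q/p_1$ under $P_1$ and $(1-q)/p_0$ under $P_0$. So $U$ is uniform under $P$ and $\pi=q$. In particular $\pi$ is non-decreasing, it lies in $[\eta,1-\eta]$, and $\pi(U)$ has the law of $e(C)$.

Since $U$ is a function of $(A,C,\xi)$,
\[
E(Y\mid A,C,U)=b_A(C)=B_A\{F_A(U)\}.
\]
Hence $m_a=B_a\circ F_a$ is non-decreasing, and $m_a(U)=b_a(C)$ almost surely under $P_a$. Assumptions~\ref{a:mono} and \ref{a:cx} follow.

Let $K_a(\cdot\mid u)$ be the law of $Y$ given $A=a$ and $U=u$. Set $Y(A)=Y$, and given all the variables defined so far, draw $Y(1-A)$ from $K_{1-A}(\cdot\mid U)$. Given $(A,U)$, the pair $(Y(0),Y(1))$ has law $K_0(\cdot\mid U)\otimes K_1(\cdot\mid U)$, which does not involve $A$. Also $E|Y(a)|\le E|Y|/\eta$. So Assumption~\ref{a:causal} holds.

Finally, \eqref{eq:change} shows that $\pi(U)$ and $e(C)$ have the same law under each $P_a$. Thus $(\psi_a\{\pi(U)\},m_a(U))$ is a comonotone pair with the same marginal laws under $P_a$ as $(\psi_a\{e(C)\},b_a(C))$. The first and third identities of Lemma~\ref{lem:rep} give $\mu_a=\mu_a^{\srt}$.
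\end{proof}

\subsection{Proof of Proposition \ref{prop:summary}}
\begin{proof}
Put $e'=P(A=1\mid S)=E\{e(C)\mid S\}$ and $b_a'=E_a(Y\mid R)=E_a\{b_a(C)\mid R\}$. Jensen's inequality gives $e'\cx e(C)$ under $P$ and $b_a'\cx b_a(C)$ under $P_a$. By Lemmas~\ref{lem:weights} and \ref{lem:M},
\[
0\le M_a\{\psi_a(e'),b_a'\}\le M_a[\psi_a\{e(C)\},b_a(C)].
\]
As in Lemma~\ref{lem:rep}, the middle term equals $s_a\{\mu_a^{\un}-\mu_a^{\srt}(S,R)\}$. Together with Theorem~\ref{thm:main}, this proves the displayed inequalities. Taking $R=S$ shows that $S$ satisfies Assumption~\ref{a:cx}, so the last claim is Theorem~\ref{thm:main} for the proxy $S$.
\end{proof}

\section{Proofs of results from Section \ref{sec:examine}}

\subsection{Proof of Proposition \ref{prop:diff}}
\begin{proof}
By dominated convergence, \eqref{eq:mask} also holds with $\{C\ge c\}$ in place of $\{C>c\}$. Fix $k$ and let $I=\one\{e(C)>k\}$. Since $e$ is non-decreasing, $I$ is constant or indicates that $C$ lies in an upper half-line. So $\cov(A,I\mid U)\le0$, and
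\[
E\{e(C)-k\}_+=E\{(A-k)I\}\le E[\{\pi(U)-k\}E(I\mid U)]\le E\{\pi(U)-k\}_+ .
\]
Both $e(C)$ and $\pi(U)$ have mean $p_1$, so Assumption~\ref{a:cx}(i) holds. The same argument under $P_a$, with $(Y,b_a,m_a)$ in place of $(A,e,\pi)$, gives (ii). The variables $e(C)$ and $b_a(C)$ are comonotone, so $\tau^{\srt}=\tau^{\adj}$ in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:direction}}
\begin{proof}
Under (RD), conditioning on $C$ turns \eqref{eq:pqd} into a covariance between two non-decreasing functions of $C$, which is nonnegative. If $P(C>c\mid U=u)$ is non-decreasing in $u$, condition on $U$ instead. By (ND), this conditional probability is the same under $P$, $P_0$ and $P_1$.

Suppose $\pi$ is non-decreasing. Each event $\{\pi(U)>v\}$ is trivial or says that $U$ lies in an upper half-line, and \eqref{eq:pqd} extends to closed half-lines by taking limits. By (ND) and \eqref{eq:hoeff},
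\[
k(c):=\cov(A,\one\{C>c\})=\cov(\pi(U),\one\{C>c\})\ge0 .
\]
Hence $\sigma_A=\int k(c)(1+c^2)^{-1}dc\ge0$. If $\sigma_A=0$, the right continuous function $k$ vanishes everywhere, so $e(C)$ is almost surely constant. For non-increasing $\pi$ the same holds with the signs reversed.

Apply this argument to $Y$ under each $P_a$. Both terms of $\sigma_Y$ are nonnegative if $m_0$ and $m_1$ are non-decreasing, and nonpositive if they are non-increasing. If $\sigma_Y=0$, then $b_0(C)$ and $b_1(C)$ are almost surely constant.

So if $\sigma_A\sigma_Y\ne0$ the rule selects the correct case, and Theorem~\ref{thm:main} applies after changing the sign of $U$ or $Y$ as needed. If $\sigma_A\sigma_Y=0$, both versions of \eqref{eq:sort} give $\mu_a^{\un}$, and so does the usual adjustment. The claim is then immediate.
\end{proof}

\subsection{Calculations for Examples \ref{ex:additive} and \ref{ex:direction}}

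In Example~\ref{ex:additive} the observed law is
\[
\begin{array}{c|cccc}
 & C=-2 & C=\pm1 & C=0 & C=2\\ \hline
\text{probability} & \delta/2 & 1-2\delta & \delta & \delta/2\\
e & 1/4 & 1/2 & 3/8 & 1/2\\
b_1 & 0 & 0 & 2/3 & 1\\
b_0 & 0 & 0 & 2/5 & 1
\end{array}
\]
Thus $\tau^{\adj}=\delta(2/3-2/5)=4\delta/15$, $\mu_1^{\un}=2\delta/(2-\delta)$ and $\mu_0^{\un}=2\delta/(2+\delta)$. In each arm,
\[
P(C=0,A=a)\le\delta\le(1-2\delta)/2=P(C=\pm1,A=a),
\]
so $P_a\{b_a(C)>0\}\le P_a\{e(C)=1/2\}$. Since $1/2$ is the largest value of $e$, we have $Q_a(t)=1/2$ whenever $B_a(t)>0$. Therefore $\mu_a^{\srt}=2p_aE_a(Y)=2P(A=a,U=1)=\delta=\mu_a$.

In Example~\ref{ex:direction}, the stratum $C=1$ has probability $2\delta$ and $(e,b_1,b_0)=(3/8,2/3,2/5)$. The stratum $C=0$ has $(e,b_1,b_0)=(1/2,0,0)$. So $\tau^{\adj}=8\delta/15$, which exceeds $4\delta^2/(4-\delta^2)$ for $\delta\le1/4$.

\section{Proofs of results from Section \ref{sec:ext}}

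\subsection{Proof of Theorem \ref{thm:privacy}}
\begin{proof}
Let $V,Z,V',Z'$ be as in the proof of Theorem~\ref{thm:main}. By (ND), $Z'=E_a(Z\mid C)$. Also $V'=E_a(V\mid C)$, because $E_a\{V\phi(C)\}$ and $E_a\{V'\phi(C)\}$ both equal $-s_aE\phi(C)$ for every bounded $\phi$. The law of $C$ given $U$ is the same under $P_a$ as under $P$.

From now on we work under $P_a$ and drop the subscript. Put $\kappa=1-\exp(-\epsilon)$. By Lemma~\ref{lem:rep}, summed over the two arms, it suffices to prove
\begin{equation}\label{eq:goal}
\cov(V',Z')\le\tanh^2(\epsilon/2)\cov(V,Z),\qquad M(V',Z')\le\kappa^2\cov(V,Z).
\end{equation}

\emph{First inequality.} Fix $v$ and $z$. The events $\{V>v\}$ and $\{Z>z\}$ are determined by $U$ and are nested. Let $H$ be the smaller and $L$ the complement of the larger. The covariance of the two indicators is $P(L)P(H)$, and their covariance given $C$ is $P(L\mid C)P(H\mid C)$.

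Suppose $P(L)P(H)>0$, and put $\lambda_L=P(L\mid C)/P(L)$ and $\lambda_H=P(H\mid C)/P(H)$. These are the densities of the laws of $C$ given $L$ and given $H$, relative to the law of $C$. Both conditional laws are mixtures of the laws of $C$ given $U=u$. So privacy gives $\lambda_L\le\exp(\epsilon)\lambda_H$ and $\lambda_H\le\exp(\epsilon)\lambda_L$ almost surely, and hence $\lambda_L+\lambda_H\le2\cosh(\epsilon/2)(\lambda_L\lambda_H)^{1/2}$. Since $E\lambda_L=E\lambda_H=1$,
\[
E(\lambda_L\lambda_H)\ge\bigl[E\{(\lambda_L\lambda_H)^{1/2}\}\bigr]^2\ge\cosh^{-2}(\epsilon/2).
\]
Thus $E\{P(L\mid C)P(H\mid C)\}\ge\cosh^{-2}(\epsilon/2)P(L)P(H)$, which also holds when $P(L)P(H)=0$. Integrating over $(v,z)$ and using \eqref{eq:hoeff} gives
\[
\cov(V,Z)-\cov(V',Z')=E\{\cov(V,Z\mid C)\}\ge\cosh^{-2}(\epsilon/2)\cov(V,Z).
\]
This is the first part of \eqref{eq:goal}.

\emph{Second inequality.} Privacy gives $P(C\in D\mid U=u)\ge(1-\kappa)P(C\in D)$. The law of $(U,C)$ can therefore be written as $(1-\kappa)P_U\otimes P_C+\kappa P^*$, where $P^*$ is a probability law with the same marginals $P_U$ and $P_C$. Hence $V'=(1-\kappa)EV+\kappa E^*(V\mid C)$, and likewise for $Z'$. By Jensen's inequality under $P^*$ and Lemma~\ref{lem:M},
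\[
M(V',Z')=\kappa^2M\{E^*(V\mid C),E^*(Z\mid C)\}\le\kappa^2M(V,Z)=\kappa^2\cov(V,Z).
\]

\emph{Sharpness.} Take $m_0$ constant, so that only arm $1$ contributes. For a given $\pi$, any law of $U$ in arm $1$ can be obtained by choosing the population law proportional to that law divided by $\pi$. Let $r=\exp(\epsilon)/\{1+\exp(\epsilon)\}$.

For \eqref{eq:priv1}, let $U$ be uniform on $\{-1,1\}$ in arm $1$, with $\pi$ and $m_1$ strictly increasing. Let $C=U$ with probability $r$ and $C=-U$ otherwise. This proxy is $\epsilon$-locally private and satisfies (RD). Both $V$ and $Z$ are affine in $U$, and $E(U\mid C)=(2r-1)C$ with $2r-1=\tanh(\epsilon/2)$. So equality holds.

For \eqref{eq:priv2}, let $U$ equal $-1,0,1$ with probabilities $\delta,1-2\delta,\delta$ in arm $1$. Take $\pi(-1)<\pi(0)=\pi(1)$ and $m_1(u)=\one\{u=1\}$. Let $C\in\{0,1\}$, with $P(C=1\mid U=\pm1)=r$ and $P(C=1\mid U=0)=1-r$. Then $V=\text{constant}-\beta\one\{U=-1\}$ for some $\beta>0$, and $\cov(V,Z)=\beta\delta^2$. Put $\nu=P(C=1)$, $\lambda(1)=r/\nu$ and $\lambda(0)=(1-r)/(1-\nu)$. Then $V'=\text{constant}-\beta\delta\lambda(C)$ and $Z'=\delta\lambda(C)$. As $\delta\to0$, $\nu\to1-r<1/2$, and $M(-C,C)=\nu^2$ whenever $\nu\le1/2$. So for small $\delta$,
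\[
\frac{M(V',Z')}{\cov(V,Z)}=\nu^2\{\lambda(1)-\lambda(0)\}^2=\left(\frac{r-\nu}{1-\nu}\right)^2\longrightarrow\left(\frac{2r-1}{r}\right)^2=\kappa^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:riesz}}
\begin{proof}
(i) Nondifferential error gives $b=E(m\mid W,C)$. By iterated expectation,
\[
\theta^{\un}-\theta=E\{\cov(-\alpha,m\mid W)\},\qquad
\theta^{\un}-\theta^{\adj}=E\{\cov(-\bar\alpha,b\mid W)\}.
\]
Given $W$, the pair $(-\alpha,m)$ is comonotone, and Jensen's inequality gives $-\bar\alpha\cx-\alpha$ and $b\cx m$. By Lemma~\ref{lem:M}, almost surely
\[
\cov(-\alpha,m\mid W)\ge M_W(-\bar\alpha,b)\ge\max\{0,\cov(-\bar\alpha,b\mid W)\}.
\]
Taking expectations proves the first claim. Under the additional condition, $-\bar\alpha$ and $b$ are means of non-decreasing functions of $U$ under laws that increase stochastically in $c$. They are therefore non-decreasing in $c$ and comonotone given $W$. Lemma~\ref{lem:M}(i) gives $\theta^{\srt}=\theta^{\adj}$.

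(ii) Take rationals $r<s<t$, and put $I=(r,s]$ and $J=(s,t]$. Let $C$ record which of $(-\infty,r]$, $(r,t]$ and $(t,\infty)$ contains $U$. For a measurable set $D$, let $Y=\one\{W\in D\}\one\{U>s\}$. Only the middle bin contributes to $\theta-\theta^{\adj}=E\{\cov(\alpha,Y\mid W,C)\}$, which equals
\[
E\left[\one\{W\in D\}\frac{P(U\in I\mid W)P(U\in J\mid W)}{P(U\in I\cup J\mid W)}\bigl\{E(\alpha\mid W,U\in J)-E(\alpha\mid W,U\in I)\bigr\}\right].
\]
The integrand is read as zero if $I$ or $J$ has conditional probability zero. By hypothesis this expectation is nonpositive for every $D$. So for almost every $w$, simultaneously for all rational $r<s<t$, the conditional mean of $\alpha(w,U)$ on $J$ is at most that on $I$ whenever both intervals have positive probability given $W=w$.

Fix such a $w$ for which $\alpha(w,U)$ is conditionally integrable. The means of $\alpha(w,U)$ on those dyadic intervals $(j2^{-n},(j+1)2^{-n}]$ that have positive conditional probability are non-increasing in $j$. Indeed, to compare two successive ones, absorb any null intervals between them into $I$. By martingale convergence, these step functions converge to $\alpha(w,\cdot)$ on a set of full conditional probability as $n\to\infty$. The limit is non-increasing on that set.
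\end{proof}

\end{document}
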